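\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{Worst Case Performance of Maximum Likelihood Decoding of Long Reed-Solomon Codes under Bit Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many bits of a Reed-Solomon (RS) codeword over $GF(2^m)$ remain undetermined after a worst case pattern of bit erasures. For an $(N,K)$ code, $e$ erasures leave at least $\max\{e-m(N-K),0\}$ such bits, and we call the largest excess over this value the defect. For RS codes of length $N=2^m-1$ and fixed rate in $(0,1)$, we show that the defect is $o(mN)$ in every basis if and only if the smallest prime factor of $m$ tends to infinity. Without any condition on the factors of $m$, the defect of these codes is $\Theta(N\sqrt m)$ in almost every basis, and no basis gives a smaller order. Both upper bounds extend to all generalized RS codes whose length is at least a fixed fraction of $2^m$ and at most $2^m-1$.
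\end{abstract}

\section{Introduction}

Reed-Solomon (RS) codes over $GF(2^m)$ are usually transmitted as bits, so a symbol may be lost only in part. Jiang and Narayanan \cite{jn,jn2} determined the worst case number of bit erasures for which algebraic soft decoding (ASD) \cite{kv} is guaranteed to list the transmitted codeword. This number is about $2(N-K)$ at high rates and is $O(N)$ at any fixed rate. However, the code has $m(N-K)$ redundant bits. The maximum likelihood (ML) decoder uses all of them: it finds the affine space of consistent codewords by Gaussian elimination. In \cite{jn}, ML decoding is evaluated only for random erasures and an averaged ensemble. We ask the worst case question for ML decoding of a fixed code: how large can an adversary make this space?

Earlier results concern other regimes. The analyses in \cite{retter,zm} average over random column multipliers. The recent completion theorem of Hu \cite{hu} allows $b$ unknown bits per symbol when $N>2^b(K-1)$, so $b$ is bounded at a fixed rate. In characteristic two, lists can be superpolynomial just beyond the reach of interpolation \cite{gr,agg}. Hattori, McEliece and Solomon \cite{hms} gave an exact dimension formula, as a sum of matrix coranks, for the case where the same bits are erased in every symbol. Arbitrary patterns lead to generalized subspace subcodes \cite{bgk}. For an arbitrary pattern of $e=m(N-K)$ erasures in a code of rate $R$, we know of no earlier bound on the dimension of smaller order than $Re=R(1-R)mN$, which follows by averaging over information sets.

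In this paper, we first reduce the worst case problem to a random erasure problem inside one symbol. For generalized RS (GRS) codes with $c2^m\le N<2^m$ and fixed $c>0$, we then improve the above bound to $o(mN)$ in every basis, provided that the smallest prime factor of $m$ tends to infinity. In this sense, the binary image is asymptotically maximum distance separable (MDS). For almost every basis, we obtain $O(N\sqrt m)$ with no condition on $m$. For RS codes of length $2^m-1$ and fixed rate, we show that neither the condition on $m$ nor the order $N\sqrt m$ can be improved. The results are asymptotic, and the lists they guarantee are subexponential rather than polynomial. Finally, the analysis is applied to the repair of many failed symbols.

\section{Reduction of ML Erasure Decoding to a Single Symbol}

Let $F=GF(q)$ with $q=2^m$ and $m\ge2$. Let $\Omega$ be a set of $N$ nonzero elements of $F$, called locators. We consider the GRS code
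\[
C=\{(v_af(a))_{a\in\Omega}:\deg f<K\},
\]
where all $v_a\ne0$ and $0<K<N$. It is the \emph{primitive RS code} if $N=q-1$ and all $v_a=1$. Duals, shortenings and puncturings of GRS codes are GRS codes with the same remaining locators, where the zero code and the full space count as GRS codes. We write
\[
R=K/N,\quad w=\lceil\log_2(q/N)\rceil,\quad x_+=\max\{x,0\}.
\]
The space of vectors supported on a set $S$ is denoted by $F^S$. Products of vectors are componentwise.

An \emph{erasure pattern} is a family $V=(V_a)_{a\in\Omega}$ of $GF(2)$-subspaces of $F$, and the receiver learns symbol $a$ modulo $V_a$. It is a \emph{bit pattern} in the basis $\beta$ if each $V_a$ is spanned by elements of $\beta$. Put $b_a=\dim V_a$ and $e=\sum_ab_a$. The consistent codewords form a coset of the binary space
\[
D(V)=\{c\in C:c_a\in V_a\text{ for all }a\}.
\]
The \emph{defect} of the pattern is the nonnegative number
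\[
\dim D(V)-(e-m(N-K))_+ .
\]
Let $\Delta(C,\beta)$ be its maximum over bit patterns and $\Delta^*(C)$ its maximum over all patterns. Thus, for $j>\Delta(C,\beta)$, the $j$th generalized Hamming weight \cite{wei} of the binary image is within $\Delta(C,\beta)$ of the Singleton bound.

Enlarging one $V_a$ by one dimension raises $\dim D(V)$ by $0$ or $1$. Hence both maxima are attained when
\begin{equation}\label{crit}
\textstyle\sum_ab_a=m(N-K),
\end{equation}
and we assume (\ref{crit}) when proving upper bounds.

Map $c\in F^\Omega$ to the array $(c_a^{2^i})$, with rows $i\in\Z_m$ and columns $a\in\Omega$. The Moore matrix $(\beta_j^{2^i})$ of a basis is nonsingular, so this map takes a binary basis of $F^\Omega$ to an $F$-basis of the arrays. Therefore, passing from a binary subspace to the $F$-span of its image preserves dimensions, sums and intersections.

The code $C$ becomes the space of arrays whose row $i$ lies in $C_i$, the GRS code of dimension $K$ with locators $a^{2^i}$ and multipliers $v_a^{2^i}$. Indeed, one inclusion is clear and both spaces have dimension $mK$. The pattern becomes the space $\mathcal V$ of arrays whose column $a$ lies in
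\[
\tilde V_a=\operatorname{span}_F\{(z^{2^i})_{i\in\Z_m}:z\in V_a\}.
\]
For a family $\Lambda=(\Lambda_i)$ of subspaces of $F^\Omega$, let $h(\Lambda)$ be the dimension of the space of arrays in $\mathcal V$ whose row $i$ lies in $\Lambda_i$ for all $i$. Then $\dim D(V)=h((C_i))$.

For $T\subseteq\Z_m$, let $r_a(T)$ be the dimension of the projection of $\tilde V_a$ on $T$. This is the rank of the rows $T$ of the matrix $(z_k^{2^i})$, where the $z_k$ form a basis of $V_a$. Squaring the entries preserves rank and shifts the rows. Hence $r_a$ is the rank function of a \emph{shift-invariant matroid} of rank $b_a$ on $\Z_m$.

We will simplify the row spaces by three moves, the second of which is the usual uncrossing argument.

\begin{lem}\label{moves}
(a) Replacing one $\Lambda_i$ by $\Lambda_i'$ lowers $h$ by at most $\dim\Lambda_i-\dim(\Lambda_i\cap\Lambda_i')$, which we call the cost.

(b) If $y\in F^\Omega$ has no zero entry, then, with operations taken row by row,
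\[
h(\Lambda)\le\tfrac12h(\Lambda\cap y\Lambda)+\tfrac12h(\Lambda+y\Lambda).
\]

(c) For $A\subseteq\Omega$, replacing every $\Lambda_i$ by $(\Lambda_i\cap F^A)\oplus1_{\Omega\setminus A}\Lambda_i$ does not lower $h$.
\end{lem}
\begin{proof}
Let $H$ be the space of arrays counted by $h(\Lambda)$. For (a), requiring row $i$ to lie in $\Lambda_i\cap\Lambda_i'$ imposes at most the stated number of conditions on $H$. For (b), we have $y\mathcal V=\mathcal V$. Thus $H\cap yH$ and $H+yH$ lie in the two spaces counted on the right, and their dimensions add up to $2\dim H$. For (c), the kernel and the image of multiplication by $1_{\Omega\setminus A}$ on $H$ both lie in the new space, and they have disjoint supports.
\end{proof}

\begin{lem}\label{double}
Let $y_a$, $a\in S$, be distinct and nonzero. Let $G\subseteq F^S$ be a GRS code with locators $y_a^2$ and redundancy $\theta|S|$. Then $G\cap yG$ and $G+yG$ are GRS codes with locators $y_a$ and redundancies $\min\{2\theta,1\}|S|$ and $(2\theta-1)_+|S|$, respectively.
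\end{lem}
\begin{proof}
The polynomials $f_0(X^2)+Xf_1(X^2)$ with $\deg f_0,\deg f_1<k$ are exactly those of degree less than $2k$. This proves the claim for the sum. For the intersection, apply it to $G^\perp$ and use $(G\cap yG)^\perp=y^{-1}(G^\perp+yG^\perp)$.
\end{proof}

Since the $b_a$ may be unequal, we need a \emph{schedule} that shares the redundancy among the symbols. It runs over times $t\in[0,1)$ and keeps an active set $S$ and an integer $\rho$, initially $\Omega$ and $N-K$. An active symbol $a$ is served at rate $\theta_a(t)=\rho/|S|$. The remaining demand of a symbol is $d_a(t)=b_a/m-\int_0^t\theta_a$. Active symbols are retired, one at a time, by the following rules.
\begin{itemize}
\item As soon as $d_a(t)=0$, move $a$ from $S$ to a set $S_0$, initially empty, and put $\theta_a=0$ from then on.
\item As soon as $d_a(t)=1-t$, remove $a$ from $S$, lower $\rho$ by one, and put $\theta_a=1$ from then on.
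\end{itemize}
The functions $\theta_a$ are taken to be right-continuous. The relations
\[
0\le d_a(t)\le1-t,\qquad\textstyle\sum_{a\in S}d_a(t)=\rho(1-t)
\]
hold initially by (\ref{crit}) and are preserved. They imply $0\le\rho\le|S|$. They also imply that $\rho<|S|$ just before a retirement of the first kind, and $\rho>0$ just before one of the second kind. Letting $t\to1$ gives
\begin{equation}\label{mean}
\textstyle\int_0^1\theta_a(t)\,dt=b_a/m .
\end{equation}
A retirement changes one rate by at most $1$, and each of the other $|S|-1$ active rates by at most $1/(|S|-1)$. Hence the total variations satisfy
\begin{equation}\label{tv}
\textstyle\sum_a\operatorname{TV}(\theta_a)\le2N .
\end{equation}

\begin{lem}\label{reduce}
Partition $\{0,\dots,m-1\}$ into $n$ intervals, called blocks, and give each block $B$ an arbitrary time $t_B\in[0,1)$. Let the $U_B$ be independent and uniform on $[0,1)$. Define
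\[
T_a=\bigcup_B\{i\in B:\langle2^{\max B-i}U_B\rangle<\theta_a(t_B)\},
\]
where $\langle\cdot\rangle$ is the fractional part. Under (\ref{crit}),
\[
\dim D(V)\le\sum_a\E[b_a-r_a(T_a)]+n(w+2)N .
\]
\end{lem}
\begin{proof}
Call $F^{\{a:\,i\notin T_a\}}$ the \emph{target} of row $i$. When all rows are at their targets, $h=\sum_a(b_a-r_a(T_a))$. It therefore suffices to reach the targets from $(C_i)$ while lowering $\E h$ by at most $(w+2)N$ per block.

Run the schedule and treat block $B$ at time $t_B$, after any retirements at that time. Between treatments, we maintain the following state. Every treated row is at its target. Every other row $i$ equals $F^{S_0}\oplus G_i$, where $G_i\subseteq F^S$ is a GRS code with locators $a^{2^i}$ and redundancy $\rho$.

When $a$ is retired by the first rule, apply move (c) with $A=\Omega\setminus\{a\}$. Since $\rho<|S|$, this shortens $G_i$ at $a$ and adds $F^{\{a\}}$. When $a$ is retired by the second rule, apply it with $A=\{a\}$. Since $\rho>0$, this just punctures $G_i$ at $a$ and lowers its redundancy by one. Treated rows do not change, so the state is maintained.

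We now treat a block $B$. If $S$ is empty, there is nothing to do. Otherwise put $\theta=\rho/|S|$ and $z=\max B$, and write $U_B=0.u_1u_2\ldots$ in binary. We say that row $z-l$ of $B$ has level $l$. Its code $G_{z-l}$ must become $0$ if $\langle2^lU_B\rangle<\theta$, and $F^S$ otherwise.

First enlarge the rows of level less than $w$ to $F^\Omega$, at no cost. Then perform steps $k=w+1,\dots,|B|$. In step $k$, let $y_a=a^{2^{z-k}}$, with $z-k$ taken modulo $m$. Replace $\Lambda$ by $\Lambda\cap y\Lambda$ if $u_k=0$, and by $\Lambda+y\Lambda$ if $u_k=1$. The digit $u_k$ is independent of the current row spaces, so $\E h$ does not decrease, by move (b). The step acts on the rows as follows.
\begin{itemize}
\item Treated rows and rows of level less than $w$ are coordinate subspaces and do not change.
\item Rows of level $l$ with $w\le l<k$ have locators $y_a^2$, by induction on $k$. They change as in Lemma \ref{double}.
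\item Any remaining row $i$ lies outside $\{z-k+1,\dots,z\}$. Thus $y_a=(a^{2^i})^{2^g}$, where $g=(z-k-i)\bmod m$ is at most $m-k-1$. Comparing degrees gives $\dim(G_i+yG_i)\le\dim G_i+2^g$. We restore this row to its previous value, at cost at most $2^g$.
\end{itemize}
Different rows have different $g$, so step $k$ costs less than $2^{m-k}$. All steps together cost less than $2^{m-w}\le N$.

Consider a row of level $l\ge w$ after the last step. Put $j=|B|-l$ and $\bar u=0.u_{l+1}\ldots u_{|B|}$. By Lemma \ref{double}, the relative redundancy of its code is $2^j(\theta-\bar u)$ truncated to $[0,1]$. Since $\bar u\le\langle2^lU_B\rangle<\bar u+2^{-j}$, the row is at its target unless $\bar u<\theta<\bar u+2^{-j}$. This event has probability at most $2^{-j}$. Moving these rows to their targets thus has expected cost at most $N\sum_{j\ge1}2^{-j}=N$. Finally, moving the rows of level less than $w$ to their targets costs at most $wN$.
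\end{proof}

\section{Performance Analysis of ML Decoding in an Arbitrary Basis}

By Lemma \ref{reduce}, we need to show that certain random sets of expected size $b$ nearly span a shift-invariant matroid of rank $b$. The use of symmetry and Boolean function analysis for such statements is due to Kudekar \emph{et al.} \cite{kud}, and it was extended to some cyclic codes in \cite{kcp}. Those arguments need more symmetry than the shift alone. We instead compress a finite set of shifts by Dirichlet approximation, a device applied to cyclic codes in \cite{bss}. We combine it with Austin's version of Friedgut's junta theorem \cite{fri}.

\begin{lem}[{\cite[Theorem 1.1]{austin}}]\label{junta}
For every $\eta>0$ there is an integer $k(\eta)$ with the following property. For every $m$, every real function on $[0,1]^m$ that is $1$-Lipschitz in the maximum norm is within $\eta$, in $L^1$ of the uniform measure, of a function of at most $k(\eta)$ coordinates.
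\end{lem}

In the next two lemmas, $r$ is the rank function of an arbitrary shift-invariant matroid of rank $b$ on $\Z_m$, and $\cl(T)=\{i:r(T\cup\{i\})=r(T)\}$. Let $\xi_i$, $i\in\Z_m$, be independent and uniform on $[0,1]$. For a positive integer $M\le m$, define
\[
T(\lambda)=\{i:\xi_i\le\lambda\}+\{0,\dots,M-1\}.
\]
Choose $\lambda_0\in[0,1]$ with $1-(1-\lambda_0)^M=b/m$, so that $\E|T(\lambda_0)|=b$.

\begin{lem}\label{sharp}
For every $\epsilon\in(0,1)$ and $M$ there is $p_0=p_0(\epsilon,M)\ge M$ such that $\E[b-r(T(\lambda_0))]\le\epsilon m$ whenever $m$ has no prime factor below $p_0$.
\end{lem}
\begin{proof}
Suppose that the inequality fails. Put $\delta=\epsilon/(4M)$ and $\eta=\epsilon^2\delta/32$. Raising $\lambda_0$ by $\delta$ adds at most $M\delta m$ elements on average. Hence
\begin{align}
\E[b-r(T(\lambda_0+\delta))]&>3\epsilon m/4,\label{corank}\\
\E[|T(\lambda_0)|-r(T(\lambda_0))]&>\epsilon m.\label{null}
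\end{align}
For $P\subseteq\Z_m$, define
\[
\Theta_P(\xi)=\min\{\lambda\ge0:0\in\cl(T(\lambda)\cup P)\}.
\]
This function takes values in $[0,1]$, is $1$-Lipschitz in the maximum norm, and decreases as $P$ grows. Let $J(P)$ be the set of coordinates supplied for it by Lemma \ref{junta}. Starting with $J_0=\emptyset$, put
\begin{align*}
W_j&=(J_j+\{0,\dots,M-1\})\setminus\{0\},\\
J_{j+1}&=J_j\cup\textstyle\bigcup_{P\subseteq W_j}J(P).
\end{align*}
Let $\nu=\lceil1/\eta\rceil$. Then $|W_\nu|\le\omega$ for an integer $\omega$ depending only on $\epsilon$ and $M$.

Put $Q=\lceil8/\epsilon\rceil$ and take $p_0>\max\{Q^\omega,M\}$. By Dirichlet's theorem, there is an integer $1\le u\le Q^\omega$ such that, for every $d\in W_\nu$, the residue $ud$ has a representative $\bar d$ with $|\bar d|\le m/Q$. The hypothesis on $m$ makes $u$ invertible modulo $m$, so $\bar d\ne0$. Order the elements $i\in\Z_m$ by the value of $ui\bmod m$ in $\{0,\dots,m-1\}$. Apart from at most $2m/Q\le\epsilon m/4$ exceptional $i$, the following holds for all $d\in W_\nu$: the element $i+d$ precedes $i$ if and only if $\bar d<0$.

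The sets $P_j=\{d\in W_j:\bar d<0\}$ increase with $j$. So some $j<\nu$ satisfies $\E|\Theta_{P_j}-\Theta_{P_{j+1}}|\le\eta$. Put
\[
J=J_{j+1},\quad P=P_{j+1},\quad P'=(W_{j+1}\setminus P)\cup\{0\}.
\]
Since $J(P_j)\subseteq J$, there is a function $g$ of $\xi_J=(\xi_i)_{i\in J}$ with $\E|\Theta_P-g|\le2\eta$. By Markov's inequality,
\begin{equation}\label{markov}
\Pr[\,|\Theta_P-g|\ge\delta/2\,]\le\epsilon^2/8 .
\end{equation}

For any set $T$, the number $b-r(T)$ counts the elements $i$ outside the closure of the union of $T$ and the predecessors of $i$. Such an $i$, if not exceptional, lies outside $\cl(T\cup(i+P))$. By (\ref{corank}) and shift invariance, $\Pr[\Theta_P>\lambda_0+\delta]\ge\epsilon/2$. Together with (\ref{markov}), this gives
\begin{equation}\label{glarge}
\Pr[g>\lambda_0+\delta/2]>\epsilon/4 .
\end{equation}
Similarly, $|T|-r(T)$ counts the elements $i\in T$ in the closure of their predecessors in $T$. Such an $i$, if not exceptional, lies in $\cl(T\setminus(i+P'))$. By (\ref{null}), the event
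\[
\mathcal E=\{\xi:0\in\cl(T(\lambda_0)\setminus P')\}
\]
has probability at least $\epsilon/2$.

Obtain $\xi'$ from $\xi$ by resampling the coordinates in $J$, and let $T'(\lambda_0)$ be the corresponding set. It agrees with $T(\lambda_0)$ outside $P\cup P'$, so
\[
T'(\lambda_0)\setminus P'\subseteq T(\lambda_0)\cup P .
\]
Thus $\xi'\in\mathcal E$ implies $\Theta_P(\xi)\le\lambda_0$. But $\xi'$ is independent of $\xi_J$. By (\ref{glarge}), the events $\xi'\in\mathcal E$ and $g(\xi_J)>\lambda_0+\delta/2$ occur together with probability greater than $\epsilon^2/8$. This contradicts (\ref{markov}).
\end{proof}

We next pass to sets with independent blocks. The replacement argument follows the standard proof that the ``more capable'' order on channels \cite{km} is preserved by products. We use Harris's inequality \cite{harris}: two increasing functions of independent variables are nonnegatively correlated.

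\begin{lem}\label{blocks}
For every $\epsilon\in(0,1)$ and $L$ there is $p_0=p_0(\epsilon,L)$ such that the following holds when $m$ has no prime factor below $p_0$. Partition $\{0,\dots,m-1\}$ into intervals of length at most $L$. Let $T$ be a random set whose intersections with these blocks are independent, with $\Pr[i\in T]=b/m$ for all $i$. Then $\E[b-r(T)]\le3\epsilon m$.
\end{lem}
\begin{proof}
If $b>(1-\epsilon)m$, use $b-r(T)\le m-|T|$. Otherwise take $M=\lceil(L/\epsilon)\ln(1/\epsilon)\rceil$, and take $\xi$ independent of $T$. From $(1-\lambda_0)^M\ge\epsilon$ we get $\lambda_0L\le\epsilon$.

Let $T^*$ be the union of the blocks contained in $T(\lambda_0)$. Each interval generating $T(\lambda_0)$ has at most $2L$ points outside $T^*$, and there are $\lambda_0m$ such intervals on average. Lemma \ref{sharp} therefore gives $\E r(T^*)\ge b-3\epsilon m$.

Now replace $T^*\cap B$ by $T\cap B$, one block at a time. Let $X$ be the current set outside $B$, and put $\gamma=r(X\cup B)-r(X)$. Before the replacement, the block adds $\gamma\cdot1[B\subseteq T(\lambda_0)]$ to $r(X)$. Given $T$, the indicator is decreasing in $\xi$, while $\gamma$ is increasing in $\xi$ by submodularity. By Harris's inequality, the mean contribution is at most $(b/m)\E\gamma$.

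After the replacement, choose $\gamma$ elements of $B$ that are independent over $X$ in the matroid. Given $X$, each lies in $T$ with probability $b/m$. So the mean contribution is at least $(b/m)\E\gamma$. It follows that $\E r(T)\ge\E r(T^*)$.
\end{proof}

\begin{thm}\label{main}
For all $\epsilon,c\in(0,1)$ there is $p_0$ such that, if $m$ has no prime factor below $p_0$, then every GRS code over $GF(2^m)$ with $c2^m\le N<2^m$ satisfies
\[
\Delta^*(C)\le\epsilon mN .
\]
In particular, in every basis, any $m(N-K)$ bit erasures leave at most $2^{\epsilon mN}$ consistent codewords.
\end{thm}
\begin{proof}
Put $\epsilon'=\epsilon/5$, $w_0=\lceil\log_2(1/c)\rceil\ge w$ and $L=\lceil(w_0+2)/\epsilon'\rceil$. We may assume $m\ge p_0\ge L$. Apply Lemma \ref{reduce} with $n=\lceil m/L\rceil\le2m/L$ blocks of length at most $L$, and average over independent uniform times $t_B$. Each $T_a$ then has independent blocks, and $\Pr[i\in T_a]=b_a/m$ by (\ref{mean}). Lemma \ref{blocks} gives
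\[
\dim D(V)\le3\epsilon'mN+2\epsilon'mN=\epsilon mN.\qedhere
\]
\end{proof}

For the converse, let $C$ be the primitive RS code and let all $V_a$ equal one subspace $V_0$. Expand the rows in the monomials $(a^s)_{a\in\Omega}$, $0\le s<N$. An array lies in $\mathcal V$ exactly when its coefficient vector at each $s$ lies in $\tilde V_0$. The code $C_i$ is spanned by the monomials with $(2^{-i}s\bmod N)<K$, and $2^{-i}s\bmod N$ is the $i$th cyclic rotation of the $m$-bit string $s$. Let $I_s$ be the set of $i$ for which this rotation is less than $K$. The all-one string has $I_s=\emptyset$ and may be included. With $s$ uniform on $\{0,1\}^m$, we obtain
\begin{equation}\label{hmsf}
\dim D(V)=q\,\E\dim(\tilde V_0\cap F^{I_s}),
\end{equation}
which is a form of the formula of \cite{hms}. Each event $\{i\in I_s\}$ is decreasing in the bits of $s$ and has probability $\kappa=K/q$.

\begin{thm}\label{iff}
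Consider a sequence of primitive RS codes with $m\to\infty$ and rates tending to $R_0\in(0,1)$. Then $\max_\beta\Delta(C,\beta)=o(mN)$ if and only if the smallest prime factor of $m$ tends to infinity.
\end{thm}
\begin{proof}
Sufficiency follows from Theorem \ref{main}. For necessity, suppose that a fixed prime $p$ divides infinitely many of the $m$. Take $V_0=GF(2^{m/p})$ and a basis $\beta$ extending a basis of $V_0$. Then $\tilde V_0$ consists of all vectors of period $m/p$. So $\dim(\tilde V_0\cap F^{I_s})$ counts the residue classes modulo $m/p$ contained in $I_s$. By Harris's inequality and (\ref{hmsf}), $\dim D(V)\ge(m/p)q\kappa^p$. Since $e=mN/p$,
\[
\frac{\Delta(C,\beta)}{mN}\ge\frac{\kappa^p-(1-p(1-R))_+}{p}.
\]
Both $\kappa$ and $R$ tend to $R_0$, and the limit of the right side is positive by Bernoulli's inequality.
\end{proof}

For instance, RS$(255,127)$ has $1024$ redundant bits. In a basis extending one of $GF(16)$, the above pattern erases $1020$ bits and leaves more than $252$ undetermined.

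Note that Theorem \ref{main} also needs some restriction on the length. Take the basis $1,\alpha,\dots,\alpha^{m-1}$, with $K=N/2$ and $v_a=1$. Let the locators be binary polynomials in $\alpha$ of degree at most $\log_2N$, and erase the lowest $\lfloor m/2\rfloor$ bits of every symbol. Every $f$ whose coefficients have degree less than $\lfloor m/2\rfloor-K\log_2N$ in $\alpha$ gives a word of $D(V)$. If $m/(N\log N)\to\infty$, the defect is at least $(1/4-o(1))mN$, even for prime $m$.

\section{Performance Analysis of ML Decoding in a Typical Basis}

The number $p_0$ obtained above is very large. In this section, we show that most bases admit an explicit bound for every $m$, and that this bound has the optimal order for primitive RS codes of fixed rate.

\begin{lem}\label{moore}
For all but a fraction $2^{2-m}$ of the ordered bases $\beta$, every submatrix $(\beta_j^{2^i})_{i\in T,j\in J}$ has rank at least $\min\{|T|,|J|\}-2\sqrt m$.
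\end{lem}
\begin{proof}
Draw the $\beta_j$ independently and uniformly from $F$, and put $k=\lceil2\sqrt m\rceil$. If a submatrix has rank at most $\min\{|T|,|J|\}-k$, then at least $k$ of its columns lie in the span of the preceding ones. Each of these spans has codimension at least $k$ in $F^T$.

A subspace of codimension at least $k$ is annihilated by a nonzero vector $(c_i)_{i\in T}$ with $c_i=0$ for $i>m-k$. The polynomial $\sum_ic_iX^{2^i}$ has at most $2^{m-k}$ roots. So a fresh column lies in the subspace with probability at most $2^{-k}$. A union bound over $T$, $J$ and the $k$ columns gives failure probability at most $8^m2^{-k^2}\le2^{-m}$. Finally, the $\beta_j$ form a basis with probability greater than $1/4$.
\end{proof}

\begin{thm}\label{typical}
For all but a fraction $2^{2-m}$ of the ordered bases $\beta$ of $GF(2^m)$, all GRS codes with $N<2^m$ simultaneously satisfy
\[
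\Delta(C,\beta)\le14N\sqrt{wm}.
\]
\end{thm}
\begin{proof}
Take $\beta$ as in Lemma \ref{moore} and a bit pattern satisfying (\ref{crit}). Put $L=\lceil\sqrt{wm}\rceil$. Apply Lemma \ref{reduce} with $n=\lceil m/L\rceil\le2\sqrt{m/w}$ blocks of length at most $L$ and times $t_B=(\min B)/m$. Its last term is at most $6N\sqrt{wm}$. By Lemma \ref{moore},
\[
\E[b_a-r_a(T_a)]\le2\sqrt m+\big|b_a-\E|T_a|\big|+\sqrt{\operatorname{Var}|T_a|}.
\]
The mean $\E|T_a|=\sum_B|B|\theta_a(t_B)$ is a Riemann sum for $m\int_0^1\theta_a=b_a$, with error at most $L\operatorname{TV}(\theta_a)$. By (\ref{tv}), these errors add up to at most $2NL\le4N\sqrt{wm}$.

For the variance, write $[0,\theta)$ as a union of dyadic intervals of length $2^{-j}$ and a remainder of length less than $2^{-j}$. For uniform $U$, the dyadic interval containing $U$ is independent of $\langle2^jU\rangle$. Hence the indicators of two elements at distance $j$ in one block have covariance at most $2^{-j}$. Different blocks are independent, so $\operatorname{Var}|T_a|\le3m$. The four contributions total at most $(6+2+4+\sqrt3)N\sqrt{wm}$.
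\end{proof}

This bound is $o(mN)$ whenever $N=q^{1-o(1)}$. For primitive RS codes we have $w=1$, and the following theorem gives the matching order.

\begin{thm}\label{lower}
Let $C$ be a primitive RS code and put $\mu=\min\{K/q,1-K/q\}$. In every basis $\beta$,
\[
\Delta(C,\beta)\ge N\left(\mu^2\sqrt m/6-2\right).
\]
\end{thm}
\begin{proof}
Erase the same $b=\lfloor m(1-R)\rfloor$ bits of each symbol, so that $e\le m(N-K)$. In (\ref{hmsf}), put $Y=|I_s|-\kappa m$, which has mean zero. Since $m(R-\kappa)\le m/q\le1$,
\[
\dim(\tilde V_0\cap F^{I_s})\ge(b+|I_s|-m)_+\ge Y_+-2 .
\]
It suffices to show that $\E|Y|=2\E Y_+\ge\mu^2\sqrt m/3$.

Let $Y^{(j)}$ be the value of $Y$ after bit $s_j$ is flipped. For each $0\le k<m$, this bit has weight $2^{m-1-k}$ in exactly one rotation. The flip changes the comparison of that rotation with $K$ with probability at most $2^{-k}$. Hence $\|Y-Y^{(j)}\|_2\le\sum_{k\ge0}2^{-k/2}=2+\sqrt2$. The Poincar\'e inequality on the cube gives
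\[
\E Y^2\le\tfrac14\textstyle\sum_j\|Y-Y^{(j)}\|_2^2\le3m .
\]
Next let $Z=\sum_j(1-2s_j)$, so that $\E Z^4\le3m^2$. Each term $\E[1[i\in I_s](1-2s_j)]$ is nonnegative by monotonicity. It equals $\mu$ when $s_j$ is the leading bit of rotation $i$. Thus $\E YZ\ge\mu m$, and H\"older's inequality gives
\[
\mu m\le(\E|Y|)^{1/2}(\E Y^2)^{1/4}(\E Z^4)^{1/4}.
\]
Squaring yields $\mu^2m^2\le3m^{3/2}\E|Y|$, as required.
\end{proof}

In \cite{jn}, evenly spread erasures were shown to be the worst case for the ASD guarantee. Theorem \ref{typical} and the proof of Theorem \ref{lower} give a counterpart for ML decoding. For long primitive RS codes of fixed rate in a typical basis, an evenly spread pattern maximizes the defect up to a constant factor.

\section{Performance Analysis of RS Codes under Linear Repair}

Theorem \ref{main} allows arbitrary subspaces $V_a$. It therefore applies to the linear repair model of \cite{gw}, in which each downloaded bit is a $GF(2)$-linear function of one surviving symbol. For full-length codes, the scheme of \cite{mbw} improves on the trivial download of $mK$ bits when the number of failures is well below $N^R$, and it is left open there what happens beyond that point. For a constant fraction of failures, we obtain the following bound.

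\begin{cor}
Under the hypotheses of Theorem \ref{main}, every $GF(2)$-linear scheme that repairs a set of more than $\epsilon N$ failed symbols downloads at least $mK-\epsilon mN$ bits.
\end{cor}
\begin{proof}
Suppose that $f>\epsilon N$ symbols are repaired from $\ell$ bits. At each surviving symbol, let $V_a$ be the common kernel of the downloaded functions. At each failed symbol, let $V_a=F$. This pattern has $x=e-m(N-K)\ge mK-\ell$. Let $V'$ be the same pattern with $V'_a=0$ at the failed symbols. Successful repair implies $D(V)=D(V')$, so
\[
x\le\dim D(V')\le(x-fm)_++\epsilon mN .
\]
Since $fm>\epsilon mN$, this rules out $x\ge fm$. Hence $x\le\epsilon mN$.
\end{proof}

\section{Conclusion}

We have bounded the ambiguity left by worst case bit erasures under ML decoding. The binary image of a primitive RS code of fixed rate is asymptotically MDS in every basis exactly when the smallest prime factor of $m$ tends to infinity. The least possible defect of these codes has order $N\sqrt m$, and almost every basis attains this order. The rate of convergence in the worst basis, for prime $m$, remains open.

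\end{document}
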